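\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\mathbb{E}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cel}{\mathrm{cel}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Calibrated composite empirical likelihood: efficient estimation from multisample clustered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
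Observations often arrive in clusters. When several clustered samples have marginal distributions linked by a density ratio model, the composite empirical likelihood of Chen, Li, Liu, and Zidek gives asymptotically normal estimators of the distribution functions and quantiles. We determine the smallest asymptotic variance available in this model and attain it by giving each cluster a data-dependent weight. The resulting estimator converges as a process, is locally asymptotically minimax, and can be bootstrapped. These conclusions require nothing of the dependence within clusters except exchangeability. We also characterize when the unweighted estimator is efficient. Under random effects with clusters of size $d$, its variance is at most $(d+1)^2/(4d)$ times the optimum, and this constant is sharp. It can be less precise than the sample quantile, whereas the weighted estimator is asymptotically never worse than either.
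\end{abstract}

\section{Introduction}

Observations often arrive in clusters. Boards are tested by the lot, teeth by the patient, and households by the block. Members of one cluster are dependent, and the form of the dependence is rarely known. The dependence changes the variance of an estimator, and it also changes which estimator should be used.

Motivated by the monitoring of lumber strength, \citet{CLLZ} study several independent samples of exchangeable clusters. They link the marginal distributions by the density ratio model (DRM) of \citet{A79} and maximize a composite empirical likelihood (CEL), in which cluster members are treated as independent. Their main results are the asymptotic normality of the fitted distribution functions and quantiles and the validity of a cluster bootstrap. They note that the CEL may lose efficiency, and they report that the multivariate empirical likelihoods they tried did worse. The size of the loss, and whether it can be recovered, is not determined there.

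More is known for independent observations. \citet{CL13} show that DRM quantiles improve on sample quantiles, and \citet{ZC23} show that they reach parametric efficiency when one auxiliary sample dominates. \citet{ZYC25} obtain weak convergence of the fitted processes and their bootstrap versions. \citet{MZL26} compute the canonical gradient of a transport functional under the DRM and prove that the empirical likelihood estimator is efficient for it. For dependent observations, \citet{CLTZ20} use the CEL to build permutation tests under rotating designs. We know of no efficiency bound or efficient estimator for the DRM with clustered data.

This paper supplies both. The idea is that the differences between the empirical and the fitted distribution functions estimate zero, and under clustering they are generally correlated with the CEL estimator. We choose cluster weights that shrink these differences and then maximize the weighted CEL. One set of weights is optimal for all populations and all quantiles. Neither the estimator nor the minimax lower bound needs a joint density, smoothness of the joint distribution, or a bound on the within-cluster correlation.

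We borrow several ideas. The differences just mentioned are the goodness-of-fit process of \citet{QZ97}. Calibration weights are due to \citet{DS92} and are closely related to the Euclidean likelihood \citep{O01}. Ridge regularization of a continuum of estimating equations comes from \citet{CF00}; see \citet{K22} for an empirical likelihood version. The closest efficiency results are those of \citet{BRW91}, \citet{PS05}, and \citet{WP23}, who use projections to exploit known or equal marginals of a bivariate distribution, under regularity conditions on the joint law. Our comparison with the CEL adapts the arguments of \citet{K68} and \citet{BW75} for ordinary and generalized least squares.

Section 2 defines the estimator and gives its limiting distribution, optimality, and bootstrap. Section 3 measures the efficiency of the CEL, and Section 4 works out three examples. Section 5 closes with a discussion. Proofs are collected in the Appendix.

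\section{Exchangeable clusters, density ratio model, and calibrated composite empirical likelihood}

For $k=0,\ldots,m$, with $m\ge1$, we observe $n_k$ clusters $\yy=(y_1,\ldots,y_d)$ from a distribution $F_k$. All $n=\sum_k n_k$ clusters are independent. Each $F_k$ is exchangeable with marginal distribution $G_k$, and the DRM states that
\begin{equation}\label{drm}
dG_k(z)=\exp\{\theta_k^\top\bq(z)\}\,dG_0(z)
\end{equation}
for a given basis function $\bq$. Let $\cP$ be the set of all such $F=(F_0,\ldots,F_m)$.

We attach its population label to each cluster and call the resulting pairs $X_1,\ldots,X_n$, a generic one being $X=(k,\yy)$. Their empirical measure is $\Pn$. For a finite measure $Q$ and a function $v(X)$, write $Qv=\int v\,dQ$. For a function $f(k,z)$ of a label and a single observation, write
\[
\bar f(X)=d^{-1}\sum_{l=1}^d f(k,y_l),\qquad Q[f]=Q\bar f .
\]
Let $I_r=\ind(k=r)$ and $I_{r,y}=\ind(k=r,\ z\le y)$.

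It is convenient to express the CEL through logistic regression, as in \citet{QZ97}. For $\vartheta=(\vartheta_1,\ldots,\vartheta_m)$ and $\vartheta_0=0$, put
\[
h_k(z;\vartheta)=\frac{\exp\{\vartheta_k^\top\bq(z)\}}{\sum_{s=0}^m\exp\{\vartheta_s^\top\bq(z)\}} .
\]
Let $\vartheta_Q$ maximize the concave function $Q[\log h_k(z;\vartheta)]$, and define
\[
\Phi_r(Q)(y)=Q[h_r(z;\vartheta_Q)\ind(z\le y)]\big/Q[I_r].
\]
When the first component of $\bq$ is one, the score equations show that the $\Phi_r(Q)$ are distribution functions satisfying \eqref{drm}. The CEL estimator of \citet{CLLZ} is $\hat G_r=\Phi_r(\Pn)$.

We now construct the weights. Let $\dot h_r$ be the gradient of $h_r$ in $\vartheta$. Let $S(k,z;\vartheta)$ be the gradient and $-D(z;\vartheta)$ the Hessian of $\log h_k(z;\vartheta)$. Put
\begin{align*}
W_Q&=Q[D(z;\vartheta_Q)],\qquad B_r^Q(y)=Q[\dot h_r(z;\vartheta_Q)\ind(z\le y)],\\
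u^Q_{r,y}(k,z)&=I_{r,y}(k,z)-h_r(z;\vartheta_Q)\ind(z\le y)-B_r^Q(y)^\top W_Q^{-1}S(k,z;\vartheta_Q).
\end{align*}
For $Q=\Pn$, the average $Q[u^Q_{r,y}]$ is $n_r/n$ times the difference between the empirical and the CEL estimates of $G_r(y)$. The last term of $u^Q_{r,y}$ accounts for the estimation of $\vartheta$.

Fix a probability measure $\Lambda$ with a positive density on $\mathbb R$. Let $\HH$ be the Hilbert space of functions of $(r,y)$ with inner product
\[
\langle\beta,\beta'\rangle=\sum_{r=0}^m\int\beta(r,y)\beta'(r,y)\,d\Lambda(y).
\]
Let $U_Q(X)\in\HH$ be the function $(r,y)\mapsto\bar u^Q_{r,y}(X)$, and define the operator $V_Q\beta=Q(\langle U_Q,\beta\rangle U_Q)$. Given $\lambda>0$, set
\begin{equation}\label{cal}
\begin{gathered}
T_Q=(V_Q+\lambda)^{-1}QU_Q,\qquad t_Q(X)=\langle U_Q(X),T_Q\rangle,\\
d\tilde Q=(1-\tanh t_Q)\,dQ,\qquad \Psi_r(Q)=\Phi_r(\tilde Q).
\end{gathered}
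\end{equation}
The \emph{calibrated CEL estimator} is $\tilde G_r=\Psi_r(\Pn)$. If a step is undefined, which happens with probability tending to zero, we use the empirical distributions.

The computation consists of two CEL fits and one linear system. Let $\Gamma$ be the matrix with entries $\langle U_{\Pn}(X_i),U_{\Pn}(X_j)\rangle$. These are finite sums because the functions involved are step functions of $y$. The vector of the $t_i=t_{\Pn}(X_i)$ is $\Gamma(\Gamma+n\lambda\,\Id)^{-1}(1,\ldots,1)^\top$, and $w_i=1-t_i$ minimizes
\[
n^{-1}\sum_i(w_i-1)^2+\lambda^{-1}\Big\|n^{-1}\sum_i w_iU_{\Pn}(X_i)\Big\|^2 .
\]
The hyperbolic tangent in \eqref{cal} keeps the weights positive. Hence the $\tilde G_r$ are distribution functions that obey the DRM exactly.

\subsection{Asymptotic properties of the calibrated estimate}

We work under the following conditions.
\begin{enumerate}
\item[]{\bf C1.} The numbers $m$ and $d$ are fixed, and $n_k/n=\rho_k+O(n^{-1/2})$ with $\rho_k>0$.
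\item[]{\bf C2.} Each $F_k$ is exchangeable.
\item[]{\bf C3.} Model \eqref{drm} holds, and $\int|\bq|^4dG_k<\infty$ for each $k$.
\item[]{\bf C4.} The components of $\bq$ are measurable and linearly independent in $L_2(G_0)$, and the first equals one.
\end{enumerate}
These are the conditions of \citet{CLLZ}, with fourth moments in place of exponential moments, no continuity of $\bq$, and more latitude in $n_k/n$.

Let $P=\sum_k\rho_k\,\delta_k\otimes F_k$, and let $P^1$ be the law of $(k,y_1)$ under $P$. Denote by $L_2^s(P)$ the square integrable functions that are symmetric in $y_1,\ldots,y_d$. Define
\begin{align*}
\cM&=\Big\{a(z)+b_k^\top\bq(z):\ a\in L_2\big(\textstyle\sum_k\rho_kG_k\big),\ b_0,\ldots,b_m\text{ arbitrary}\Big\}\subset L_2(P^1),\\
\cT&=\big\{s\in L_2^s(P):\ \e(s\mid k,y_1)\in\cM\big\}.
\end{align*}
The space $\cM$ describes the changes in the marginals that the DRM permits, and $\cT$ describes the changes in the cluster distributions that produce them. Both are closed. Let $\Pi$ and $\Pi_\cT$ be the orthogonal projections on them, and put
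\[
f_{r,y}=\{I_{r,y}-G_r(y)I_r\}/\rho_r,\qquad
\phi_{r,y}=\Pi f_{r,y},\qquad
\psi_{r,y}=\Pi_\cT\bar f_{r,y}.
\]
The empirical distribution function has influence function $\bar f_{r,y}$. The CEL estimator has influence function $\bar\phi_{r,y}$, and $P(\bar\phi_{r,x}\bar\phi_{s,y})$ is the covariance $\omega_{rs}(x,y)$ found by \citet{CLLZ}. Thus the CEL projects first and then averages over the cluster. The calibrated CEL averages first and then projects.

\begin{theorem}\label{th1}
Assume C1--C4, and let $\lambda=\lambda_n\to0$ with $n\lambda^3\to\infty$. Then
\[
\sqrt n\{\tilde G_r(y)-G_r(y)\},\qquad 0\le r\le m,\quad y\in\mathbb R,
\]
converges weakly in the supremum norm to a tight centered Gaussian process $Z$ with covariance $P(\psi_{r,x}\psi_{s,y})$. For each $r$ and $y$,
\[
\sqrt n\{\tilde G_r(y)-G_r(y)\}=n^{-1/2}\sum_{i=1}^n\psi_{r,y}(X_i)+o_p(1).
\]
\end{theorem}

The condition on $\lambda$ does not involve $F$; for instance, $\lambda=n^{-1/4}$ always works. We keep this condition in force from now on.

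Let $\zeta=\zeta(F)$ be a finite vector, each coordinate of which is a value $G_r(y)$ or a quantile $\xi=G_r^{-1}(\alpha)$ with $0<\alpha<1$. For quantiles we need one more condition.
\begin{enumerate}
\item[]{\bf C5.} At each quantile $\xi=G_r^{-1}(\alpha)$ in $\zeta$, $G_r$ has a derivative $g_r(\xi)>0$.
\end{enumerate}
Let $\tilde\zeta$ be computed from $\tilde G_0,\ldots,\tilde G_m$. Let $\bpsi$ have the corresponding coordinates $\psi_{r,y}$ or $-\psi_{r,\xi}/g_r(\xi)$, and put $\Sigma^\eff=P(\bpsi\bpsi^\top)$. Replacing $\psi$ by $\bar\phi$ or $\bar f$ gives the asymptotic covariance matrices $\Sigma^\cel$ and $\Sigma^\emp$ of the CEL and empirical estimators.

\begin{theorem}\label{th2}
Under C1--C5, $\sqrt n(\tilde\zeta-\zeta)$ converges in distribution to $N(0,\Sigma^\eff)$. In the nonnegative definite order,
\[
\Sigma^\eff\le\Sigma^\cel\qquad\text{and}\qquad\Sigma^\eff\le\Sigma^\emp .
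\]
\end{theorem}

\subsection{Optimality}

No estimator improves on $\Sigma^\eff$, even one that uses the clusters in a nonadditive way. Let $H^2(E,E')=\int(\sqrt{dE}-\sqrt{dE'})^2$, and define the local neighborhoods
\[
\cN_n(c)=\Big\{F'\in\cP:\ nH^2(F_k',F_k)\le c,\ \int|\bq|^4dG_k'\le c\ \text{ for all }k\Big\}.
\]
Let $\ell\ge0$ be a bounded, uniformly continuous loss whose sublevel sets are convex and symmetric about zero. For an estimator $\check\zeta$, put
\[
R_n(\check\zeta,c)=\sup_{F'\in\cN_n(c)}\e_{F'}\,\ell\big(\sqrt n\{\check\zeta-\zeta(F')\}\big),
\qquad R^\eff=\int\ell\,dN(0,\Sigma^\eff).
\]
Call $\check\zeta$ regular if $\sqrt n\{\check\zeta-\zeta(F_n')\}$ has the same limit law along all sequences $F_n'\in\cN_n(c)$, $c<\infty$, that are differentiable in quadratic mean at $F$. The next condition is used only in part (c) below.
\begin{enumerate}
\item[]{\bf C6.} For each $k$, a bounded function $a$ with $\sum_l a(y_l)=0$ almost surely under $F_k$ vanishes almost surely under $G_k$.
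\end{enumerate}
It holds if cluster members are independent and identically distributed given a random effect, or if $F_k$ dominates the product measure $G_k^{d}$.

\begin{theorem}\label{th3}
Assume C1--C5.
\begin{enumerate}
\item[(a)] Every estimator satisfies $\lim_{c\to\infty}\liminf_{n\to\infty}R_n(\check\zeta,c)\ge R^\eff$.
\item[(b)] Along every sequence $F_n'\in\cN_n(c)$, $\sqrt n\{\tilde\zeta-\zeta(F_n')\}$ converges in distribution to $N(0,\Sigma^\eff)$. Hence $\tilde\zeta$ is regular, and $R_n(\tilde\zeta,c)\to R^\eff$ for all large $c$.
\item[(c)] If C6 also holds, the limit law of every regular estimator is the convolution of $N(0,\Sigma^\eff)$ with some distribution.
\end{enumerate}
\end{theorem}

The difficulty in (a) is that a perturbation of $F$ in a direction of $\cT$ satisfies the DRM only to first order. For a general exchangeable $F$, correcting the second-order error may require clusters outside the support of $F$, and an estimator could detect them. We conceal the correction in a vanishing proportion of clusters whose members are all equal. To the order that matters, these clusters carry no information about the perturbation.

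\subsection{Cluster-based bootstrap}

As in \citet{CLLZ}, draw $n_k$ clusters with replacement from the $k$th sample. Recompute both fits and the weights with the same $\lambda$, and call the results $\tilde G_r^*$ and $\tilde\zeta^*$.

\begin{theorem}\label{th4}
Under C1--C4, the conditional law of $\sqrt n(\tilde G_r^*-\tilde G_r)_{0\le r\le m}$ given the data converges in probability to the law of $Z$, in the bounded Lipschitz metric. Suppose also that C5 holds and that $\varphi$ is a continuously differentiable real function with $\dot\varphi(\zeta)^\top\Sigma^\eff\dot\varphi(\zeta)>0$. Then
\[
\sup_x\Big|{\Pr}^*\big(\sqrt n\{\varphi(\tilde\zeta^*)-\varphi(\tilde\zeta)\}\le x\big)
-\Pr\big(\sqrt n\{\varphi(\tilde\zeta)-\varphi(\zeta)\}\le x\big)\Big|=o_p(1).
\]
\end{theorem}

Percentile intervals and monitoring tests for quantile differences therefore keep their asymptotic levels when they are built on the calibrated estimator.

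\section{Efficiency of the composite empirical likelihood}

Let $d\ge2$. Put $(K_ka)(z)=\e_{F_k}\{a(y_2)\mid y_1=z\}$, and let $K$ act on $f(k,z)$ by applying $K_k$ to $f(k,\cdot)$.

\begin{theorem}\label{th5}
Assume C1--C5.
\begin{enumerate}
\item[(a)] The CEL estimator of $G_r(y)$, or of a quantile of $G_r$ located at $y$, has $\Sigma^\cel=\Sigma^\eff$ if and only if $K\phi_{r,y}\in\cM$. This holds for all $r$ and $y$ if and only if, for every $k$, the operator $K_k$ maps the span of $\bq$ into itself and $K_k-K_0$ maps $L_2(\sum_s\rho_sG_s)$ into that span.
\item[(b)] If in each population the cluster members are independent and identically distributed given a random effect, then
\[
\Sigma^\eff\le\Sigma^\cel\le\frac{(d+1)^2}{4d}\,\Sigma^\eff .
\]
For every $d$, the constant is the best possible.
\item[(c)] Under exchangeability alone, $\Sigma^\eff=0<\Sigma^\cel$ is possible for every $d$.
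\end{enumerate}
\end{theorem}

By (a), the CEL is fully efficient only when the populations have essentially the same dependence. For lots of five and ten pieces, the constant in (b) is $1.8$ and $3.025$.

\section{Illustrative examples}

\noindent{\bf Model 1: Normal random effects.}
Let each observation in population $k$ be the sum of a mean $\mu_k$, a centered normal cluster effect, and an independent centered normal error. Write $\sigma_k^2$ for the total variance and $\varrho_k\in(0,1)$ for the within-cluster correlation. Take $\bq(z)=(1,z,z^2)^\top$.

\begin{corollary}\label{cor}
If the numbers $\kappa_k^2=\sigma_k^2(\varrho_k^{-2}-1)$ are not all equal, then $\Sigma^\eff<\Sigma^\cel$ for every single value $G_r(y)$ and every single quantile of every population.
\end{corollary}

With error variance $\sigma_\epsilon^2$ and random effect variance $x$, we have $\kappa^2=\sigma_\epsilon^2(1+\sigma_\epsilon^2/x)(2+\sigma_\epsilon^2/x)$, which is strictly decreasing in $x$. The corollary therefore applies whenever the error variance is common and the random effect variances are not. This covers the four-population normal designs simulated by \citet{CLLZ}.

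\medskip
\noindent{\bf Model 2: Extreme random effects.}
Let $m=1$, $\rho_0=\rho_1=1/2$, and $G_0=G_1=N(0,1)$. Cluster members are independent in population 0 and identical in population 1. We estimate $G_0(0)$; the variance ratios for the median are the same. Write $\ind(z\le0)-1/2=v_1+v_2$, where $v_1$ is the projection on the span of $\bq$ in $L_2(G_0)$. The Appendix shows that
\begin{equation}\label{ex}
\begin{aligned}
\Sigma^\emp&=\frac2d\|v_1\|^2+\frac2d\|v_2\|^2,\\
\Sigma^\cel&=\frac2d\|v_1\|^2+\frac{d+1}{2d}\|v_2\|^2,\\
\Sigma^\eff&=\frac2d\|v_1\|^2+\frac2{d+1}\|v_2\|^2 .
\end{aligned}
\end{equation}
For $\bq=(1,z^2)^\top$ we have $v_1=0$, so the bound in Theorem \ref{th5}(b) is attained. For $\bq=(1,z,z^2)^\top$ we have $\|v_1\|^2=1/(2\pi)$, and at $d=10$ the three variances are $0.0500$, $0.0818$, and $0.0483$. With either basis, the CEL median is worse than the sample median as soon as $d>3$. The dominance proved by \citet{CL13} for independent data is thus lost under clustering, and calibration restores it.

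\medskip
\noindent{\bf Model 3: Stratified clusters.}
Keep the marginals and either basis of Model 2. In population 0, draw one observation from each of $d$ consecutive intervals of probability $1/d$, and list them in random order. In population 1, let the members be independent. At $y=G_0^{-1}(1/d)$ we then have $\Sigma^\eff=0<\Sigma^\cel$ for $G_0(y)$.

\section{Summary and discussion}

We have found the efficiency bound for distribution functions and quantiles under the DRM with exchangeable clusters, and shown that a reweighted CEL attains it at every $F$ satisfying the basic conditions. The cluster bootstrap remains valid. The largest possible gain over the CEL under random effects is known exactly.

The results are first order, and we have not studied finite samples. When the populations have similar dependence, the gain may be small and could be offset by the noise in the weights. A conservative choice of $\lambda$ is asymptotically safe: for fixed $\lambda\le1$, the proof of Theorem \ref{th1} gives the influence function \eqref{psil}, whose variance never exceeds that of the CEL. Data-driven choices of $\lambda$ and $\Lambda$, and cluster sizes that grow with $n$, are not treated here.

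\appendix
\section{Proofs}

Throughout, $C$ is a constant that may change from line to line and does not depend on $n$, $\lambda$, $r$, or $y$. Quantities such as $h_r$, $S$, $W$, $B_r$, $u_{r,y}$, $U$, and $V$, written without $Q$ or $\vartheta$, are evaluated at $P$ and $\vartheta_P$. Let $L(X)=\max_l|\bq(y_l)|\ge1$, so that $PL^4<\infty$.

We use four results from \citet{VW96}. In the first two, the class of functions is pointwise measurable and has a finite uniform entropy integral.
\begin{enumerate}
\item[(E1)] (Theorem 2.14.1.) The expected supremum of the empirical process is at most a constant, determined by the entropy integral, times the $L_2$ norm of the envelope.
\item[(E2)] (Theorem 2.8.9.) Let the sampling law vary with $n$. Suppose the envelope has bounded fourth moments, and the variances of differences of functions converge uniformly to their values under a fixed law. Then the empirical process is asymptotically equicontinuous for the $L_2$ distance of that law.
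\item[(E3)] (Theorem 2.2.4.) Suppose a separable process has increments bounded in $L_4$ by a constant times a semimetric with packing numbers $N(\cdot)$. Then its modulus of continuity at $\delta$ has $L_4$ norm at most $C\{\int_0^\eta N(x)^{1/4}dx+\delta N(\eta)^{1/2}\}$ for every $\eta>0$.
\item[(E4)] (Theorems 3.11.2 and 3.11.5.) Consider experiments indexed by $s$ in the span of the coordinates of $\bpsi$, locally asymptotically normal with squared norm $Ps^2$, and the parameter $\zeta+n^{-1/2}P(s\bpsi)$. For any estimator, the supremum over finite sets of $s$ of the lower limit of the maximal risk is at least $R^\eff$. A limit law that does not depend on $s$ has $N(0,\Sigma^\eff)$ as a convolution factor.
\end{enumerate}

\subsection{Projections}

Under $P^1$, $h_k(z)$ is the conditional probability of label $k$ given $z$. The score $S$ has blocks $\{I_s-h_s(z)\}\bq(z)$, $s=1,\ldots,m$. Hence $\e(S\mid z)=0$, $B_r(y)=P[I_{r,y}S]$, and $W=P[SS^\top]$. The matrix $W$ is positive definite by C4. The space $\cM$ is the orthogonal sum of the functions of $z$ alone and the span of $S$. It is therefore closed, and
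\begin{equation}\label{proj}
\Pi I_{r,y}=h_r(z)\ind(z\le y)+B_r(y)^\top W^{-1}S,\qquad u_{r,y}=I_{r,y}-\Pi I_{r,y}.
\end{equation}
Since $I_k\in\cM$ and $f_{r,y}\perp I_k$, the functions $\bar u_{r,y}$ and $\bar\phi_{r,y}$ have mean zero in every population. Both are bounded by $CL$.

The map $Af=\bar f$ is a contraction from $L_2(P^1)$ to $L_2^s(P)$ with adjoint $A^*s=\e(s\mid k,y_1)$. Thus $\cT=(A\cM^\perp)^\perp$. Because $f_{r,y}-\phi_{r,y}\in\cM^\perp$,
\begin{equation}\label{both}
\psi_{r,y}=\Pi_\cT\bar f_{r,y}=\Pi_\cT\bar\phi_{r,y}.
\end{equation}

Define the bounded operator $J:\HH\to L_2^s(P)$ by $(J\beta)(X)=\langle U(X),\beta\rangle$; this formula specifies $J\beta$ at every $X$. Then $V=J^*J$ and
\[
(J^*s)(r,y)=P(s\,\bar u_{r,y})=P[I_{r,y}\,(\Id-\Pi)A^*s].
\]
This function is right continuous in $y$. If it vanishes in $\HH$, it vanishes everywhere, and so $(\Id-\Pi)A^*s=0$. The converse is clear. Hence the kernel of $J^*$ is $\cT$.

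Put $\beta_\lambda(s)=(V+\lambda)^{-1}J^*s$. Then $s-J\beta_\lambda(s)=\lambda(JJ^*+\lambda)^{-1}s$, and the spectral theorem gives
\begin{equation}\label{spec}
\|\beta_\lambda(s)\|\le\frac{\|s\|}{2\sqrt\lambda},\qquad
\|J\beta_\lambda(s)\|\le\|s\|,\qquad
s-J\beta_\lambda(s)\to\Pi_\cT s\quad(\lambda\to0).
\end{equation}
In particular,
\begin{equation}\label{psil}
\psi^\lambda_{r,y}=\bar\phi_{r,y}-J\beta_\lambda(\bar\phi_{r,y})
\end{equation}
has norm at most $\|\bar\phi_{r,y}\|$ and tends to $\psi_{r,y}$ in $L_2(P)$. Both $\psi^\lambda_{r,y}$ and $\psi_{r,y}$ have mean zero in every population.

\subsection{Two deterministic expansions}

Let $\cC_1$ consist of the functions $\bar f$ and $I_s\bar f$, where $f$ is $1$, $\ind(z\le y)$, $h_r(z)\ind(z\le y)$, a component of $\dot h_r(z)\ind(z\le y)$, or a component of $S$. Each $\bar u_{r,y}$ and $\bar\phi_{r,y}$ is a linear combination of a bounded number of members of $\cC_1$, with bounded coefficients.

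Let $\cC$ consist of all products of two members of $\cC_1$ together with the entries of $\bar D$. Put $\|Q-P\|_\cC=\sup_{v\in\cC}|Qv-Pv|$. Every member of $\cC$ is an average of $d^2$ terms, each a function from a fixed finite list times the indicator of an orthant. Hence $\cC$ is pointwise measurable and has a finite uniform entropy integral for the envelope $CL^2$.

In the next two lemmas, the constants depend only on $P$, $\bq$, and $c$, and the remainders are uniform in $r$ and $y$.

\begin{lemma}\label{l1}
Let $Q$ be a finite measure with $QL^4\le c$ and $\|Q-P\|_\cC\le\delta$. If $\delta$ is small enough, then $\vartheta_Q$ exists and is unique, $|\vartheta_Q-\vartheta_P|\le C\delta$, and
\begin{align}
Q[h_r(z;\vartheta_Q)\ind(z\le y)]&=Q[\Pi I_{r,y}]+O(\delta^2),\label{e1}\\
\Phi_r(Q)(y)&=G_r(y)+Q\bar\phi_{r,y}+O(\delta^2).\label{e2}
\end{align}
\end{lemma}

\begin{proof}
For $j=1,2,3$, the $j$th derivatives of $h_k$ and $\log h_k$ in $\vartheta$ are bounded by $C|\bq|^j$. The concave objective has gradient $Q[S]=O(\delta)$ at $\vartheta_P$, and Hessian $-W+O(\delta+|\vartheta-\vartheta_P|)$ at $\vartheta$. On a sphere of radius $C\delta$ about $\vartheta_P$ it is therefore smaller than at the center, and it is strictly concave inside. This gives existence, uniqueness, and the bound.

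Expanding the score equation gives $\vartheta_Q-\vartheta_P=W^{-1}Q[S]+O(\delta^2)$. Also $Q[\dot h_r\ind(z\le y)]=B_r(y)+O(\delta)$. A Taylor expansion of $h_r$ and \eqref{proj} now yield \eqref{e1}. Since $\Pi I_{r,y}-G_r(y)I_r=\rho_r\phi_{r,y}$,
\[
\Phi_r(Q)(y)-G_r(y)=\rho_r\,Q\bar\phi_{r,y}/Q[I_r]+O(\delta^2).
\]
Here $Q[I_r]=\rho_r+O(\delta)$ and $Q\bar\phi_{r,y}=O(\delta)$, which proves \eqref{e2}.
\end{proof}

\begin{lemma}\label{l2}
Let $Q$ be a probability measure with $QL^4\le c$ and $\|Q-P\|_\cC\le\epsilon$, and let $\lambda\le1$. If $\epsilon\lambda^{-1/2}$ is small enough, then $\Psi(Q)$ is well defined and
\[
\Psi_r(Q)(y)=G_r(y)+Q\psi^\lambda_{r,y}+O(\epsilon^2\lambda^{-3/2}).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l1} and the derivative bounds, $W_Q-W$ and $B_r^Q(y)-B_r(y)$ are $O(\epsilon)$. Hence $\|U_Q\|\le CL$ and $\|U_Q-U\|\le C\epsilon L^2$ at every $X$. Write $v=\bar\phi_{r,y}$. Using $QL^3\le c$ and the definition of $\cC$, we obtain
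\[
\|V_Q-V\|\le C\epsilon,\qquad \|Q(vU_Q)-J^*v\|\le C\epsilon,\qquad\|QU\|\le C\epsilon .
\]
The score equation $Q[S(k,z;\vartheta_Q)]=0$, together with \eqref{proj} and \eqref{e1}, gives the sharper bound
\[
\|QU_Q-QU\|\le C\epsilon^2 .
\]
Since $V_Q$ is nonnegative definite, it follows that
\begin{equation}\label{tb}
\|T_Q\|\le C\epsilon/\lambda,\qquad Qt_Q^2=\langle T_Q,V_QT_Q\rangle\le C\epsilon^2/\lambda .
\end{equation}

We have $\tilde QL^4\le2c$. By $|\tanh t|\le|t|$ and the Cauchy--Schwarz inequality, $\|\tilde Q-P\|_\cC\le C\epsilon\lambda^{-1/2}$. Lemma \ref{l1} thus applies to $\tilde Q$ and gives
\[
\Psi_r(Q)(y)=G_r(y)+\tilde Qv+O(\epsilon^2/\lambda).
\]
Next, $|\tanh t-t|\le t^2$, and by \eqref{tb},
\[
Q(t_Q^2|v|)\le C\|T_Q\|\,Q(|t_Q|L^2)\le C\epsilon^2\lambda^{-3/2}.
\]
Therefore
\[
\tilde Qv=Qv-\langle Q(vU_Q),T_Q\rangle+O(\epsilon^2\lambda^{-3/2})
=Qv-\langle J^*v,T_Q\rangle+O(\epsilon^2\lambda^{-3/2}).
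\]
Finally, let $\beta=\beta_\lambda(v)$, so that $\|\beta\|\le C\lambda^{-1/2}$. Then
\begin{align*}
\langle J^*v,T_Q\rangle=\langle\beta,(V+\lambda)T_Q\rangle
&=\langle\beta,QU_Q\rangle+\langle\beta,(V-V_Q)T_Q\rangle\\
&=Q(J\beta)+O(\epsilon^2\lambda^{-3/2}).
\end{align*}
Combining these expansions proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{th1}, \ref{th2}, \ref{th3}(b), and \ref{th4}}

The next lemma covers the true distribution, local alternatives, and the bootstrap at once.

\begin{lemma}\label{l3}
Let $Q_n=\sum_k(n_k/n)\,\delta_k\otimes Q_{nk}$ be nonrandom probability measures with $\|Q_n-P\|_\cC=O(n^{-1/2})$ and $Q_nL^4=O(1)$. Let $\hat Q_n$ be the empirical measure of independent samples of sizes $n_k$ from the distributions $Q_{nk}$, and put $\Zn=\sqrt n(\hat Q_n-Q_n)$. Then, uniformly in $r$ and $y$,
\[
\sqrt n\{\Psi_r(\hat Q_n)(y)-\Psi_r(Q_n)(y)\}=\Zn\psi^\lambda_{r,y}+o_p(1).
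\]
This process converges weakly to $Z$. Its $r$th component is asymptotically equicontinuous for the semimetric $e_r(y,y')=|G_r(y)-G_r(y')|^{1/2}$.
\end{lemma}

\begin{proof}
By (E1), applied in each sample, $\|\hat Q_n-P\|_\cC=O_p(n^{-1/2})$. By Markov's inequality, $\hat Q_nL^4=O_p(1)$. Apply Lemma \ref{l2} to $\hat Q_n$ and to $Q_n$. This gives the expansion, with remainder $O_p\{(n\lambda^3)^{-1/2}\}$.

\emph{Finite-dimensional distributions.} Let $v$ be a fixed linear combination of the $\bar\phi_{r,y}$, and put $v^\lambda=v-J\beta_\lambda(v)$. By \eqref{spec} and the definition of $\cC$, both $(Q_n-P)(v^\lambda)^2$ and $Q_n(I_kv^\lambda)$ are $O(n^{-1/2}\lambda^{-1})=o(1)$. Thus the variance of $\Zn v^\lambda$ tends to $\|\Pi_\cT v\|^2$. Lyapunov's condition holds because $n^{-1}Q_n(v^\lambda)^4=O(n^{-1}\lambda^{-2})=o(1)$.

\emph{Equicontinuity.} Fix $r$ and let $v=\bar\phi_{r,y}-\bar\phi_{r,y'}$. Then
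\[
\|v\|\le\|f_{r,y}-f_{r,y'}\|\le Ce_r(y,y').
\]
The process $\Zn\bar\phi_{r,y}$ is therefore asymptotically $e_r$-equicontinuous by (E2), applied in each sample. The variance condition in (E2) follows from $\|Q_n-P\|_\cC\to0$.

For the second term of \eqref{psil}, put $\beta=\beta_\lambda(v)$. By \eqref{spec},
\begin{align*}
Q_n(J\beta)^2&\le P(J\beta)^2+Cn^{-1/2}\|\beta\|^2\le C\|v\|^2,\\
Q_n(J\beta)^4&\le C\|\beta\|^4\le C\|v\|^4/\lambda^2 .
\end{align*}
Since $n\lambda^2\to\infty$, it follows that
\[
\e(\Zn J\beta)^4\le3\{Q_n(J\beta)^2\}^2+16n^{-1}Q_n(J\beta)^4\le Ce_r(y,y')^4 .
\]
For each $n$, the process $y\mapsto\Zn J\beta_\lambda(\bar\phi_{r,y})$ has $e_r$-continuous paths. The packing numbers of $e_r$ satisfy $N(x)\le Cx^{-2}$ for $x\le1$. By (E3), the modulus of continuity is at most $C(\eta^{1/2}+\delta/\eta)$ in $L_4$, uniformly in $n$. Let $\delta\to0$ and then $\eta\to0$. Equicontinuity, total boundedness, and finite-dimensional convergence together give weak convergence.
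\end{proof}

The passage to quantiles is the argument of \citet{G71}.

\begin{lemma}\label{l4}
Let C5 hold at $\xi=G_r^{-1}(\alpha)$. Let $G^{(n)}$ be possibly random distribution functions, and put $Y_n=\sqrt n(G^{(n)}-G_r)$. Suppose that $Y_n(\xi)=O_p(1)$ and that $\sup_{|x|\le M}|Y_n(\xi+x/\sqrt n)-Y_n(\xi)|=o_p(1)$ for every $M$. Then
\[
\sqrt n\{(G^{(n)})^{-1}(\alpha)-\xi\}=-Y_n(\xi)/g_r(\xi)+o_p(1).
\]
\end{lemma}

\begin{proof}
Uniformly in $|x|\le M$,
\[
\sqrt n\{G^{(n)}(\xi+x/\sqrt n)-\alpha\}=g_r(\xi)x+Y_n(\xi)+o_p(1).
\]
Let $x_n=-Y_n(\xi)/g_r(\xi)=O_p(1)$. For any $\delta>0$, with probability tending to one, the left side is negative at $x_n-\delta$ and positive at $x_n+\delta$. Monotonicity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1}, \ref{th2}, and \ref{th3}(b)]
Let $F_n'\in\cN_n(c)$ and take $Q_{nk}=F_{nk}'$. Then $Q_nL^4\le dc$. The inequality
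\[
|F_{nk}'v-F_kv|\le H(F_{nk}',F_k)\,(2F_{nk}'v^2+2F_kv^2)^{1/2}
\]
and C1 show that $\|Q_n-P\|_\cC=O(n^{-1/2})$.

Since $F_n'$ satisfies the DRM, its logistic parameter solves the score equation under $Q_n$, and it equals $\vartheta_{Q_n}$ by uniqueness. Hence $\Phi_r(Q_n)=G_{nr}'$ and $Q_nU_{Q_n}=0$. All the weights in \eqref{cal} are then one, so $\Psi_r(Q_n)=G_{nr}'$.

Lemma \ref{l3} now shows that $\sqrt n(\tilde G_r-G_{nr}')_r$ converges weakly to $Z$. The choice $F_n'=F$ gives Theorem \ref{th1}. The linear representation follows because $\Zn(\psi^\lambda_{r,y}-\psi_{r,y})$ then has variance tending to zero.

For any interval $\mathcal I$, $|G_{nr}'(\mathcal I)^{1/2}-G_r(\mathcal I)^{1/2}|\le(c/n)^{1/2}$. Thus
\[
\sqrt n\,|G_{nr}'(\mathcal I)-G_r(\mathcal I)|\le2\{c\,G_r(\mathcal I)\}^{1/2}+c/\sqrt n .
\]
Lemma \ref{l4} therefore applies to $G_{nr}'$ and, by Lemma \ref{l3}, to $\tilde G_r$. Subtracting the two expansions proves Theorem \ref{th3}(b), which contains the limit in Theorem \ref{th2}. The two matrix inequalities follow by applying \eqref{both} to linear combinations.
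\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Lemma \ref{l3} holds along every sequence. Its convergence in the bounded Lipschitz metric is therefore uniform over the measures $Q_n$ with $\sqrt n\|Q_n-P\|_\cC\le c$ and $Q_nL^4\le c$. For large $c$, the measure $\Pn$ satisfies these bounds with probability arbitrarily close to one. Taking $Q_n=\Pn$ proves the first assertion.

Under the joint law of the data and the resample, Lemma \ref{l4} applies to both $\tilde G_r^*$ and $\tilde G_r$. Subtracting shows that $\sqrt n(\tilde\zeta^*-\tilde\zeta)$ has conditional limit $N(0,\Sigma^\eff)$ in probability. The delta method and continuity of the limiting distribution function give the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th3}(a) and (c)}

For a measure $\nu$ on $\mathbb R$, let $\Delta\nu$ be its image under $z\mapsto(z,\ldots,z)$. For signed measures, $|\cdot|$ is the total variation norm. We use two elementary facts: $H^2(E,E')\le|E-E'|$, and adding the same measure to $E$ and $E'$ does not increase $H$.

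\begin{lemma}\label{l5}
Let $E$ be a finite exchangeable measure on $\mathbb R^d$ with marginal $\nu_0$, and let $\nu_1$ be a probability measure on $\mathbb R$. There is an exchangeable probability measure $E'$ with marginal $\nu_1$ such that
\[
|E'-E-\Delta(\nu_1-\nu_0)_+|\le2d\,|(\nu_0-\nu_1)_+| .
\]
In particular, $|E'-E|\le2d\,|\nu_1-\nu_0|$.
\end{lemma}

\begin{proof}
Let $w\le1$ be the density of $\nu_0\wedge\nu_1$ with respect to $\nu_0$. Let $E''$ have density $\min_lw(y_l)$ with respect to $E$. Its marginal $\nu_2$ is at most $\nu_0\wedge\nu_1$, and
\[
|\nu_0-\nu_2|=|E-E''|\le\sum_{l=1}^d\int\{1-w(y_l)\}\,dE=d\,|(\nu_0-\nu_1)_+| .
\]
Put $E'=E''+\Delta(\nu_1-\nu_2)$. The bound follows because $\nu_1-\nu_2-(\nu_1-\nu_0)_+=\nu_0\wedge\nu_1-\nu_2$ lies between $0$ and $\nu_0-\nu_2$.
\end{proof}

Let $s\in\cT$ have mean zero in every population. Define $F^s_{nk}$ as the probability measure whose density with respect to $F_k$ is proportional to $\{1+s(k,\cdot)/(2\sqrt n)\}^2$. This sequence is differentiable in quadratic mean with score $s$, but it need not satisfy the DRM.

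\begin{lemma}\label{l6}
Suppose either that $\pi_n\to0$ and $n\pi_n\to\infty$, or that $\pi_n=0$ and C6 holds. Then for large $n$ there are $F_n'\in\cP$ with $G_{nk}'\le CG_k$ such that, for all $k$ and $r$,
\begin{gather}
nH^2\big(F_{nk}',\ (1-\pi_n)F^s_{nk}+\pi_n\Delta G_k\big)\to0,\label{hel}\\
\sup_y\big|\sqrt n\{G_{nr}'(y)-G_r(y)\}-P(s\psi_{r,y})\big|\to0.\label{der}
\end{gather}
\end{lemma}

\begin{proof}
Write $\epsilon=n^{-1/2}$ and $(A^*s)(k,z)=p_k(z)=a(z)+b_k^\top\bq(z)$, so that $\int p_k\,dG_k=0$. Define the marginals by
\[
dG_{nk}'\ \propto\ \exp(\epsilon p_k)\,\ind\{\epsilon(|a|+|\bq|)\le1\}\,dG_k .
\]
They satisfy the DRM, and $G_{nk}'\le CG_k$. The function
\[
\epsilon^{-2}\big[\exp(\epsilon p_k)\ind\{\epsilon(|a|+|\bq|)\le1\}-1-\epsilon p_k\big]
\]
converges pointwise and is bounded in absolute value by $C(|a|+|\bq|)^2$. After normalization, $dG_{nk}'/dG_k$ is thus $1+\epsilon p_k$ plus $\epsilon^2$ times a sequence that converges in $L_1(G_k)$. This proves \eqref{der}, since
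\[
\int_{(-\infty,y]}p_r\,dG_r=P(s\bar f_{r,y})=P(s\psi_{r,y}).
\]

Fix $k$. The marginal of $F^s_{nk}$ has a density $\omega_n$ with respect to $G_k$, and $\omega_n$ has an expansion of the same form. Hence
\[
dG_{nk}'/dG_k=\omega_n+\chi_n/n,
\]
where $\omega_n\ge0$, $\omega_n\to1$ in $L_1(G_k)$, and $\chi_n\to\chi$ in $L_1(G_k)$ for some $\chi$.

\emph{First case.} Put $M_n=n\pi_n\to\infty$. Let $F_{nk}'$ be given by Lemma \ref{l5} with $E=(1-\pi_n)F^s_{nk}$ and $\nu_1=G_{nk}'$. The measure $n(\nu_1-\nu_0)$ has density $M_n\omega_n+\chi_n$. Its negative part tends to zero in probability and is dominated by the uniformly integrable sequence $|\chi_n|$. Thus $|(\nu_0-\nu_1)_+|=o(1/n)$, and
\[
|F_{nk}'-E-\Delta(\nu_1-\nu_0)_+|=o(1/n).
\]
It remains to compare $(\nu_1-\nu_0)_+$ with $\pi_nG_k$. We have
\begin{align*}
nH^2\big((\nu_1-\nu_0)_+,\pi_nG_k\big)
&=\int\big\{(M_n\omega_n+\chi_n)_+^{1/2}-M_n^{1/2}\big\}^2dG_k\\
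&\le2\int\min\Big(|\chi_n|,\frac{\chi_n^2}{M_n\omega_n}\Big)dG_k+2M_nH^2(F^s_{nk},F_k).
\end{align*}
The first term tends to zero by uniform integrability, and the second is $O(\pi_n)$. This proves \eqref{hel}.

\emph{Second case.} The functions $\e_{F_k}(v\mid y_1)$, with $v$ bounded and symmetric, are dense in $L_1(G_k)$. Indeed, a bounded function $a'$ that annihilates all of them satisfies $\sum_la'(y_l)=0$ almost surely, so $a'=0$ by C6.

Given $\delta>0$, choose such a $v$ with $\e_{F_k}(v\mid y_1)$ within $\delta$ of $\chi$ in $L_1(G_k)$. Let $dE=(1+v/n)\,dF^s_{nk}$. Then $H^2(E,F^s_{nk})=O(n^{-2})$, and the marginal of $E$ is within $\{\delta+o(1)\}/n$ of $G_{nk}'$ in total variation. Lemma \ref{l5} supplies $F_{nk}'$ with marginal $G_{nk}'$ and $\limsup nH^2(F_{nk}',F^s_{nk})\le2d\delta$. Letting $\delta\to0$ slowly with $n$ proves \eqref{hel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(a) and (c)]
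If (a) failed, a diagonal argument would give $c_n\to\infty$ with $c_n\le n$ and $\liminf R_n(\check\zeta,c_n)<R^\eff$. Put $\pi_n=c_n^{1/2}/n$. For each $s$ in the span of the coordinates of $\bpsi$, take $F_n'$ from Lemma \ref{l6}. Then $nH^2(F_{nk}',F_k)=O(c_n^{1/2})$, so $F_n'\in\cN_n(c_n)$ for large $n$. The limit in \eqref{der} is continuous wherever $G_r$ is. Hence Lemma \ref{l4} gives
\begin{equation}\label{zd}
\sqrt n\{\zeta(F_n')-\zeta(F)\}\to P(s\bpsi).
\end{equation}

Now suppose that the data come from $F^s_n$. Independently replace each cluster in sample $k$, with probability $\pi_n$, by a draw from $\Delta G_k$. Apply $\check\zeta$ to the result, and call this randomized estimator $\check\zeta'$. The randomization does not depend on $s$, so adjoining it leaves the likelihood ratios unchanged. The experiments $F_n^s$ are locally asymptotically normal with squared norm $Ps^2$, and (E4) applies to $\check\zeta'$.

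By \eqref{hel}, the law of the modified data is within $o(1)$ in total variation of the law of a sample from $F_n'$. Recall that $\ell$ is bounded and uniformly continuous. By \eqref{zd}, the risk of $\check\zeta'$ at $s$ and the risk of $\check\zeta$ at $F_n'$ differ by $o(1)$. Taking maxima over finite sets of $s$, we conclude from (E4) that $\liminf R_n(\check\zeta,c_n)\ge R^\eff$. This contradiction proves (a).

Under C6 take $\pi_n=0$. Then $F_n'$ lies in $\cN_n(c)$ for some $c$ and is differentiable in quadratic mean with score $s$. By \eqref{hel} and \eqref{zd}, a regular estimator has a limit law free of $s$ in the experiments $F^s_n$. Part (c) follows from (E4).
\end{proof}

\subsection{Proofs of Theorem \ref{th5} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th5}]
By exchangeability, $\Omega=A^*A=\{\Id+(d-1)K\}/d$.

(a) By \eqref{both}, equality of the variances means $\bar\phi_{r,y}\in\cT$. This is $\Omega\phi_{r,y}\in\cM$, or equivalently $K\phi_{r,y}\in\cM$. The $\phi_{r,y}$ and the $I_r$ span a dense subspace of $\cM$, and $KI_r=I_r$. Hence equality for all $r$ and $y$ means $K\cM\subset\cM$. A member $f$ of $L_2(P^1)$ lies in $\cM$ exactly when every $f(k,\cdot)-f(0,\cdot)$ lies in the span of $\bq$. Applying this criterion to the images under $K$ of $I_s\,b^\top\bq(z)$ and of $a(z)$ gives the two stated conditions.

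(b) Under random effects, $P[fKf]$ is the expected square of the conditional mean of $f$ given the label and the effect. So $K\ge0$ and $d^{-1}\Id\le\Omega\le\Id$. Kantorovich's inequality for such an operator states that
\[
P[\phi\,\Omega\phi]\;P[\phi\,\Omega^{-1}\phi]\le\frac{(d+1)^2}{4d}\|\phi\|^4 .
\]
Let $\phi\ne0$ be a linear combination of the $\phi_{r,y}$, and let $u\in\cM^\perp$. By the Cauchy--Schwarz inequality,
\[
\|\phi\|^4=\{P[\phi(\phi+u)]\}^2\le P[\phi\,\Omega^{-1}\phi]\;\|\bar\phi+\bar u\|^2 .
\]
Since $P[\phi\,\Omega\phi]=\|\bar\phi\|^2$, we obtain $\|\bar\phi\|^2\le(d+1)^2\|\bar\phi+\bar u\|^2/(4d)$. The infimum of $\|\bar\phi+\bar u\|$ over $u$ is $\|\Pi_\cT\bar\phi\|$, which proves the bound.

For sharpness we verify \eqref{ex}. In Model 2, $f_{0,0}=2I_0(v_1+v_2)$ and $(I_0-I_1)v_2\in\cM^\perp$. Thus $\phi_{0,0}=2I_0v_1+v_2$. On centered functions, $\Omega$ is multiplication by $1/d$ in population 0 and by $1$ in population 1. Put
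\[
\phi'=\phi_{0,0}+\frac{d-1}{d+1}(I_0-I_1)v_2,\qquad\text{so that}\qquad
\Omega\phi'=\frac2dI_0v_1+\frac2{d+1}v_2\in\cM .
\]
Then $\bar\phi'\in\cT$ and $\bar\phi'-\bar\phi_{0,0}\perp\cT$, so $\psi_{0,0}=\bar\phi'$. Evaluating $P[f\,\Omega f]$ at $f_{0,0}$, $\phi_{0,0}$, and $\phi'$ gives \eqref{ex}.

(c) In Model 3, exactly one member of each cluster from population 0 lies below $y$. Hence $\bar f_{0,y}=0$ and $\Sigma^\eff=0$. Decompose $\ind(z\le y)-1/d=v_1+v_2$ as before. In population 1, $\phi_{0,y}$ equals $v_2$, which is nonzero because an indicator is not a polynomial. Thus $\Sigma^\cel\ge\|v_2\|^2/(2d)>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{proj}, $\phi_{r,y}=a(z)+b_k^\top\bq(z)$, where $a$ has polynomial growth and is continuous except for a nonzero jump at $y$. Put $a_k(z)=a\{\varrho_kz+(1-\varrho_k)\mu_k\}$. The conditional normal distribution of $y_2$ given $y_1$ shows that $K_ka=a_k*N(0,\kappa_k^2)$, and that $K_k$ preserves the polynomials of degree at most two.

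Suppose $K\phi_{r,y}\in\cM$, and choose $j$ and $k$ with $\kappa_j<\kappa_k$. Then $K_ja-K_ka$ is a polynomial of degree at most two. Convolution with $N(0,\kappa_j^2)$ is a bijection on these polynomials. It is also injective on functions of polynomial growth, as is seen by taking Fourier transforms of tempered distributions. Hence
\[
a_j-a_k*N(0,\kappa_k^2-\kappa_j^2)
\]
agrees almost everywhere with a polynomial. This is impossible, since the first term has a jump and the second is continuous. Theorem \ref{th5}(a) completes the proof.
\end{proof}

\end{document}
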